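\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\X}{\mathcal{X}}
\newcommand{\err}{\mathcal{R}}
\newcommand{\risk}{\mathcal{L}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\app}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Nb}{\overline{N}}
\newcommand{\gb}{\overline{g}}
\newcommand{\gv}{g^{\mathrm{vote}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Gradient Descent with Optimal Capacity-Dependent\\ Exponents of Expected Classification Errors}
\author{Claude}
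\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\lambda$-regularized stochastic gradient descent for binary classification in a reproducing kernel Hilbert space. Under a strong low-noise condition, its excess classification error after $T$ steps is known to be at most of order $\exp(-c\lambda^2T)$ for smooth convex losses. We prove much faster rates, which depend on the capacity of the kernel, for Lipschitz convex losses with a local growth condition. For the logistic loss and a Gaussian kernel on a regular $d$-dimensional domain, the exponent of the averaged iterate improves from $\lambda^2$ to $\lambda^{1/3}$, and this is tight up to a logarithm. A majority vote over the same iterates has exponent of exact order $(\log\log\lambda^{-1}/\log\lambda^{-1})^{2d}$. On each such distribution, no method converging to the regularized risk minimizer has an exponent of larger order. For Mat\'ern kernels we obtain corresponding results, with a phase transition for the averaged iterate. The error bounds cover the hinge loss and, under an approximation condition, Bayes rules outside the hypothesis space.
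\end{abstract}

\section{Introduction}
A binary classifier is judged by its expected classification error, but it is usually trained by minimizing a convex surrogate risk. Calibration inequalities \citep{zhang04,bartlett06} transfer convergence rates from the surrogate risk to the classification error, and the resulting rates are polynomial. Under the \emph{strong low-noise condition}, which keeps the label probabilities away from $1/2$, the classification error can instead converge exponentially \citep{koltchinskii05,audibert07}.

Stochastic gradient descent (SGD) shares this property. \citet{pillaud18} proved it for the squared loss. \citet{nitanda19} proved it for smooth Lipschitz convex losses: for a sufficiently small regularization parameter $\lambda$, the last and the averaged iterates have expected excess error at most $2\exp(-c\lambda^2T)$ for large $T$. We call the coefficient of $T$ the \emph{exponent}. Since $\lambda$ has to be small, its effect on the exponent governs the sample size needed for a small error.

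Later work has treated random features \citep{yashima21}, multiclass problems \citep{vigogna22}, and empirical risk minimization with the hinge loss \citep{cabannes23}. The analyses of SGD in this line of work use concentration in the norm of the reproducing kernel Hilbert space (RKHS). \citet{pillaud18} improve on $\lambda^2$ by using the spectrum of the covariance operator, but only for the squared loss, and their exponent is at most of order $\lambda$ whatever the spectrum. \citet{nitanda19} leave such a refinement untreated. \citet{cabannes21} go beyond the RKHS norm by means of interpolation inequalities, for batch kernel ridge regression.

\paragraph{Our contribution}
We bound the exponent in terms of the maximal leverage score $N(\lambda)$, which is always $O(1/\lambda)$ and is often far smaller. The iterates, learning rates and weights are those of \citet{nitanda19}.
\begin{itemize}
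\item The averaged iterate has exponent at least of order $1/\Nb(\lambda)$, where $\Nb(\lambda)=\sup_{\mu\ge\lambda}(\mu/\lambda)^{1/3}N(\mu)$. A weighted majority vote over the iterates has exponent at least of order $1/N(\lambda)$ (Theorem~\ref{thm:main}).
\item The loss need not be differentiable, and the Bayes rule need not lie in the RKHS (Theorem~\ref{thm:mis}). Both extensions were raised as questions by \citet{nitanda19}. We require a local growth condition on the conditional risk. For the logistic loss it follows from their assumptions.
\item For the logistic loss we prove converse bounds that hold for each individual distribution (Theorems~\ref{thm:lower} and~\ref{thm:regular}). For Gaussian and Mat\'ern kernels they give Table~\ref{tab}, and they show that the vote has the best order among all methods that converge to the regularized risk minimizer.
\end{itemize}

\begin{table}[ht]
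\centering
\begin{tabular}{lcccc}
\toprule
 & \citet{nitanda19} & Last iterate & Average & Vote\\
\midrule
Mat\'ern, $a=\frac{d}{2s}$ & $\lambda^2$ & $\lambda$ & $\lambda^{\max\{a,1/3\}}$ & $\lambda^a$\\[2mm]
Gaussian & $\lambda^2$ & $\lambda$ & $\lambda^{1/3}$ & $\Big(\frac{\log\log(1/\lambda)}{\log(1/\lambda)}\Big)^{2d}$\\
\bottomrule
\end{tabular}
\caption{Exponents for the regular problems of Section~\ref{sec:examples}; larger is better. Here $s>d/2$ is the Sobolev order of the kernel. The last three columns are tight up to constants, except that a factor $\log(1/\lambda)$ remains for the average when the kernel is Gaussian or $a<1/3$.}
\label{tab}
\end{table}

\paragraph{Technical difficulties}
To obtain an exponent $\epsilon\gg\lambda$, we must work on events where the iterates are only known to lie within RKHS distance of order $\sqrt{\epsilon/\lambda}\gg1$ of the target. Closeness in that norm is then unavailable. The usual variance bounds also deteriorate, because the loss is nearly linear far from the target. We instead control a \emph{truncated} $L_2$ distance along the trajectory, with constants that do not depend on the size of the iterates, and convert it to a uniform distance. For the converse, we construct a short run of samples that moves the iterates far enough to change the sign of their average.

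Several tools are borrowed. Voting over iterates comes from the voted perceptron of \citet{freund99}. Weighted telescoping follows \citet{lacoste12}, and combining a regret bound with a martingale inequality follows \citet{zhang05} and \citet{kakade08}. Maximal leverage scores and the related embedding inequalities are standard in kernel regression \citep{bach13,pauwels18,fischer20}. Theorem~\ref{thm:lower} uses the change-of-measure argument of \citet{bahadur60}. That a single excursion can dominate the deviations of a time average is known for reflected random walks \citep{duffy10}.

\section{Problem Setting}
Let $Z=(X,Y)\sim\rho$ take values in $\X\times\{-1,1\}$, with marginal $\rho_\X$ and conditional probabilities $\rho(y|x)$. We set $\sgn(0)=1$. The expected classification error of $g:\X\to\R$ is $\err(g)=\Prob[\sgn g(X)\ne Y]$. Its minimum $\err_*$ is attained by $y_*(x)=\sgn(2\rho(1|x)-1)$, and
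\begin{equation}\label{eq:excess}
\err(g)-\err_*=\E\big[\,|2\rho(1|X)-1|\,\mathbf 1\{\sgn g(X)\neq y_*(X)\}\big].
\end{equation}
For a convex function $\phi$, write $l(g,Z)=\phi(Yg(X))$ and $\risk(g)=\E[l(g,Z)]$. The conditional risk at $x$ is
\[ C_x(u)=\rho(1|x)\phi(u)+\rho(-1|x)\phi(-u). \]

Let $k$ be a measurable kernel with separable RKHS $\Hk$, and let $k_x=k(x,\cdot)$. The symbols $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ refer to $\Hk$, while $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the norms of $L_2(\rho_\X)$ and $L_\infty(\rho_\X)$. We denote by $g_\lambda$ the minimizer over $\Hk$ of
\[ \risk_\lambda(g)=\risk(g)+\frac\lambda2\|g\|^2. \]

\section{Stochastic Gradient Descent and its Averaging and Voting Variants in RKHS}
Let $\phi'$ be a fixed choice of subgradient of $\phi$. For an offset $\gamma\ge1$, the learning rates and weights are
\[ \eta_t=\frac{2}{\lambda(\gamma+t)},\qquad \alpha_t=\frac{2(\gamma+t-1)}{(2\gamma+T)(T+1)}. \]
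The weights $\alpha_1,\dots,\alpha_{T+1}$ sum to one.

\begin{algorithm}[ht]
\caption{Stochastic Gradient Descent with Averaging and Voting Options}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $T\ge1$, $\lambda>0$, $\gamma\ge1$, $g_1\in\Hk$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Observe an independent sample $Z_t=(X_t,Y_t)\sim\rho$
\STATE $G_t\leftarrow Y_t\phi'(Y_tg_t(X_t))k_{X_t}+\lambda g_t$
\STATE $g_{t+1}\leftarrow g_t-\eta_tG_t$
\ENDFOR
\STATE Output $g_{T+1}$, or $\gb_{T+1}=\sum_{t=1}^{T+1}\alpha_tg_t$, or $\gv_{T+1}=\sum_{t=1}^{T+1}\alpha_t\sgn(g_t)$
\end{algorithmic}
\end{algorithm}

At a test point $x$, the update rule yields all of $g_1(x),\dots,g_{T+1}(x)$ from the stored coefficients and $T$ kernel evaluations. The vote therefore needs the same number of kernel evaluations as the other two outputs.

\section{Analyses}
\begin{assumption}\ 
\begin{description}
\item[(A1)] $\phi$ is non-negative, convex and $M$-Lipschitz, and $k(x,x)\le R^2$ on $\X$. The initial function satisfies $\|g_1\|\le 2MR/\lambda$.
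\item[(A2)] There are a measurable function $g_*$ and constants $m\in(0,1]$ and $B$ such that $m\le y_*(X)g_*(X)\le B$ almost surely.
\item[(A3)] There is $\kappa\in(0,1]$ such that, for almost every $x$ and all $|u|\le1$,
\[ C_x(g_*(x)+u)-C_x(g_*(x))\ge\kappa u^2. \]
\end{description}
\end{assumption}

By convexity, the left-hand side in (A3) is at least $\kappa\min\{u^2,|u|\}$ for every $u\in\R$. Thus $g_*$ is the Bayes rule for $\risk$, and
\begin{equation}\label{eq:growth}
\ex(g):=\risk(g)-\risk(g_*)\ge\kappa\,v(g-g_*),\qquad\text{where}\quad v(h):=\E[\min\{h(X)^2,1\}].
\end{equation}
The truncated distance $v$ satisfies $v(h+h')\le2v(h)+2v(h')$. We write $g_*\in\Hk$ if $g_*$ agrees almost surely with an element of $\Hk$, and we then identify $g_*$ with the element of smallest norm that does so.

The lower bound in (A2) expresses the strong low-noise condition. Suppose that $|\rho(1|X)-1/2|\ge\delta>0$ almost surely. Then (A2) and (A3) hold in the following cases.
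\begin{itemize}
\item \emph{Logistic loss with $g_*\in\Hk$.} Take $m=\min\{1,\log\frac{1+2\delta}{1-2\delta}\}$ and $B=\|g_*\|_\infty\le R\|g_*\|$. Since $\phi''(u)\ge e^{-|u|}/4$, we can take $\kappa=e^{-B-1}/8$.
\item \emph{Hinge loss with $\rho(1|X)\in[\delta',1-\delta']$ for some $\delta'>0$.} Take $g_*=y_*$, $m=B=1$ and $\kappa=\min\{2\delta,\delta'\}$.
\item \emph{The differentiable losses of \citet{nitanda19}}, provided that the link function is locally Lipschitz and $\rho(1|X)\in[\delta',1-\delta']$. See Appendix~\ref{app:examples}.
\end{itemize}

We measure the capacity of the kernel by
\begin{equation}\label{eq:N}
N(\mu)=\sup_{h\in\Hk\setminus\{0\}}\frac{\|h\|_\infty^2}{\|h\|_2^2+\mu\|h\|^2},\qquad
\Nb(\lambda)=\sup_{\mu\ge\lambda}\Big(\frac\mu\lambda\Big)^{1/3}N(\mu).
\end{equation}
Equivalently, $N(\mu)$ is the essential supremum of the leverage score $\ip{k_x}{(\Sigma+\mu)^{-1}k_x}$, where $\Sigma=\E[k_X\otimes k_X]$. By the definition, $N(\mu)$ is non-increasing and $\mu N(\mu)$ is non-decreasing, so $N$ is continuous. Since $\|h\|_\infty\le R\|h\|$, we have $N(\mu)\le R^2/\mu$, and hence
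\[ N(\lambda)\le\Nb(\lambda)\le R^2/\lambda. \]
If $N(\lambda)=O(\lambda^{-a})$ as $\lambda\to0$, then $\Nb(\lambda)=O(\lambda^{-\max\{a,1/3\}})$.

\subsection{Main Results}
To each output $\hat g$ of Algorithm~\ref{alg} we attach a capacity $\cN$:
\begin{equation}\label{eq:pairs}
(\hat g,\cN)\in\big\{(\gv_{T+1},\,N(\lambda)),\ \ (\gb_{T+1},\,\Nb(\lambda)),\ \ (g_{T+1},\,R^2/\lambda)\big\}.
\end{equation}
We also set $F=\phi(0)+MB$ and, for $f\in\Hk$,
\[ c_0=\frac{\kappa^3}{4000M^2(\kappa+F)},\qquad \Gamma(f)=\frac{\lambda\gamma}{4}\|g_1-f\|^2+\frac{27M^2R^2}{\lambda}. \]

\begin{theorem}[\bf Capacity-dependent exponential convergence]\label{thm:main}
Suppose that (A1)--(A3) hold and $g_*\in\Hk$. There is $\lambda_0>0$, depending only on $\rho$, $k$, $\phi$, $m$ and $\kappa$, with the following property. For every $\lambda\le\lambda_0$, each pair in \eqref{eq:pairs}, and every $T\ge500\,\cN\,\Gamma(g_*)/(\kappa m^2)$,
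\begin{equation}\label{eq:main}
\E[\err(\hat g)-\err_*]\le\Prob[\err(\hat g)\ne\err_*]\le\exp\Big(-\frac{c_0m^2T}{\cN}\Big).
\end{equation}
The condition $\lambda\le\lambda_0$ can be replaced by the explicit condition $\lambda\cN\|g_*\|^2\le\kappa m^2/375$.
\end{theorem}

The theorem places no condition on $N$. For $g_1=0$ and $\gamma=O(1/\lambda)$, it gives expected excess error at most $\xi$ after
\[ O\Big(\frac{\cN}{m^2}\Big(\frac1\lambda+\log\frac1\xi\Big)\Big) \]
iterations, compared with $O(m^{-2}\lambda^{-2}\log(1/\xi))$ in \citet{nitanda19}. The gain is in the dependence on $\lambda$ and on the kernel. Unlike their constant, $c_0$ depends on $\kappa$ and $B$.

The faster rates leave room for an approximation error. Let $\app(\lambda)=\risk_\lambda(g_\lambda)-\risk(g_*)$.

\begin{theorem}[\bf Bayes rule outside the RKHS]\label{thm:mis}
Suppose that (A1)--(A3) hold, and that $N(\lambda)=O(\lambda^{-a})$ and $\app(\lambda)=O(\lambda^r)$ as $\lambda\to0$, with $r>a\ge0$. Then \eqref{eq:main} holds for the vote, for all sufficiently small $\lambda$ and all $T\ge500\,\cN\,\Gamma(g_\lambda)/(\kappa m^2)$. If also $r>1/3$, the same is true for the average.
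\end{theorem}

We next give a converse for the logistic loss. Let $\sigma(u)=1/(1+e^{-u})$. For $f\in\Hk$, let $\rho^f$ be the distribution with marginal $\rho_\X$ and $\rho^f(1|x)=\sigma(f(x))$, and let $f_\lambda$ minimize its $\lambda$-regularized logistic risk. A learning rule, which maps $T$ samples to a function $\hat g_T$, is called \emph{$\lambda$-consistent} if under every $\rho^f$,
\[ \Prob\big[\sgn\hat g_T(X)\ne\sgn f_\lambda(X),\ f_\lambda(X)\ne0\big]\to0\qquad(T\to\infty). \]
Every method whose output converges in probability in $\Hk$ to the regularized risk minimizer is $\lambda$-consistent, whatever its computational cost. This includes regularized empirical risk minimization. All three outputs of Algorithm~\ref{alg} are $\lambda$-consistent (Appendix~\ref{app:lower}). For a learning rule, we write $I^-$ and $I^+$ for the lower and upper limits, as $T\to\infty$, of
\[ -\frac1T\log\E[\err(\hat g_T)-\err_*]. \]

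\begin{theorem}[\bf Converse for every $\lambda$-consistent rule]\label{thm:lower}
Consider the logistic loss, and suppose that (A1)--(A3) hold with $g_*\in\Hk$. There is a constant $C_B$, depending only on $B$, such that if $\lambda,\mu>0$ satisfy
\begin{equation}\label{eq:lowercond}
C_B\,\lambda N(\lambda)\Big(\|g_*\|^2+\frac{1}{\mu N(\mu)}\Big)\le1,
\end{equation}
then every $\lambda$-consistent rule has $I^+\le(B+1)^2/N(\mu)$.
\end{theorem}

For the kernels of Section~\ref{sec:examples}, $\mu$ can be taken to be a constant multiple of $\lambda$. The converse then matches the exponent of the vote up to a constant.

\subsection{Proof Idea}
The proof of Theorem~\ref{thm:main} has three steps. Complete proofs are in the Appendix. The first step is an exponential moment bound that holds however large $g$ is.

\begin{proposition}\label{prop:mgf}
Suppose that (A1)--(A3) hold, and set $\theta=\kappa^2/(8M^2(\kappa+F))$. Let $\|f-g_*\|_\infty\le1$. For every measurable $g:\X\to\R$ and every $\theta'\in[0,\theta]$,
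\[ \log\E\exp\big(-\theta'(l(g,Z)-l(f,Z))\big)\le-\theta'\Big(\frac\kappa4v(g-f)-3\ex(f)\Big). \]
\end{proposition}

The second step combines this with a regret inequality. The cost of comparing the iterates with a function $f\in\Hk$ is
\begin{equation}\label{eq:bias}
\Delta(\lambda,f):=3\ex(f)+\sup_{h\in\Hk}\Big\{\lambda|\ip fh|-\frac\lambda3\|h\|^2-\frac\kappa8v(h)\Big\}\ \le\ 3\ex(f)+\frac34\lambda\|f\|^2.
\end{equation}

\begin{proposition}\label{prop:path}
Suppose that (A1)--(A3) hold. Let $f\in\Hk$ and $\epsilon>0$ satisfy $\|f-g_*\|_\infty\le1$, $\Delta(\lambda,f)\le\epsilon$ and $\Gamma(f)\le\epsilon T$. Put $h_t=g_t-f$. With probability at least $1-e^{-\theta\epsilon T}$, the following three bounds hold together:
\begin{align}
\sum_{t=1}^{T+1}\alpha_t\big(v(h_t)+\lambda\|h_t\|^2\big)&\le\frac{48\epsilon}{\kappa},\label{eq:p1}\\
\sum_{t=1}^{T+1}\alpha_tv(h_t)\|h_t\|&\le\frac{48\epsilon}{\kappa}\sqrt{\frac{12\epsilon}{\lambda}},\label{eq:p2}\\
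\|h_{T+1}\|^2&\le\frac{24\epsilon}{\lambda}.\label{eq:p3}
\end{align}
\end{proposition}

The third step passes from the truncated distance to the uniform one.

\begin{proposition}\label{prop:sup}
Let $k$ be bounded. For every $h\in\Hk$ and $\lambda>0$,
\begin{align}
\min\{\|h\|_\infty^2,1\}&\le N(\lambda)\big(v(h)+\lambda\|h\|^2\big),\label{eq:s1}\\
\|h\|_\infty&\le\sqrt{2N(\lambda)\big(v(h)+\lambda\|h\|^2\big)}+\sqrt{8\lambda\Nb(\lambda)^3}\;v(h)\|h\|.\label{eq:s2}
\end{align}
\end{proposition}

If $\epsilon$ is a small multiple of $\kappa m^2/N(\lambda)$, then \eqref{eq:p1} and \eqref{eq:s1} show that most of the weight lies on iterates that are Bayes classifiers. This is all that the vote needs. The average also depends on the size of the remaining iterates, which is controlled by \eqref{eq:p2} and \eqref{eq:s2}.

\paragraph{Origin of the cube root}
Suppose that the last $\beta T$ samples fall near two points at feature distance $\omega$, with opposite labels. The learning rates over this period sum to order $\beta/\lambda$. If $\beta/\lambda$ is of order $\omega^{-2}$, SGD moves a distance of order $1/\omega$ while trying to separate the two points. The average moves by order $\beta/\omega=\sqrt{\beta^3/\lambda}$, which is a constant when $\beta$ is of order $\lambda^{1/3}$. The same period controls only a fraction $O(\beta)$ of the votes. Appendix~\ref{app:regular} proves this.

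\section{Examples}\label{sec:examples}
We call a problem \emph{regular} if the following conditions hold.
\begin{itemize}
\item $\X\subset\R^d$ is a finite union of pairwise disjoint compact boxes with non-empty interiors, and $\rho_\X$ has a density on $\X$ that is bounded above and away from zero.
\item $k$ is a Gaussian kernel, or a Mat\'ern kernel whose RKHS on $\R^d$ is the Sobolev space $H^s(\R^d)$ with an equivalent norm, $s>d/2$. In both cases $k(x,x)=1$. In the Mat\'ern case we put $a=d/(2s)\in(0,1)$.
\item The loss is logistic, $g_*\in\Hk$, and (A1)--(A3) hold.
\end{itemize}
Write $\ell(\lambda)=\log(1/\lambda)/\log\log(1/\lambda)$. The symbols $\lesssim$ and $\asymp$ denote bounds for all sufficiently small $\lambda$, with positive constants depending only on the problem. Estimates of the following kind are familiar \citep{pauwels18,fischer20}; we prove the form we need in Appendix~\ref{app:examples}.

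\begin{proposition}\label{prop:N}
For a regular problem, $N(\lambda)\asymp\lambda^{-a}$ for a Mat\'ern kernel, and $N(\lambda)\asymp\ell(\lambda)^{2d}$ for a Gaussian kernel.
\end{proposition}

\begin{theorem}[\bf Exponents for regular problems]\label{thm:regular}
For every regular problem, the outputs of Algorithm~\ref{alg} satisfy the following.
\begin{enumerate}
\item[(i)] The vote has $I^\pm\asymp\lambda^a$ for a Mat\'ern kernel and $I^\pm\asymp\ell(\lambda)^{-2d}$ for a Gaussian kernel. No $\lambda$-consistent rule has $I^+$ of larger order.
\item[(ii)] The average has $I^\pm\asymp\lambda^a$ for a Mat\'ern kernel with $a\ge1/3$. For $a<1/3$ and for a Gaussian kernel,
\[ \lambda^{1/3}\lesssim I^-\le I^+\lesssim\lambda^{1/3}\log(1/\lambda). \]
\item[(iii)] The last iterate has $I^\pm\asymp\lambda$.
\end{enumerate}
\end{theorem}

For the Gaussian kernel the vote is so insensitive to $\lambda$ that this parameter can be chosen without knowing the distribution.

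\begin{corollary}
Consider a regular problem with a Gaussian kernel. Fix $q\in(0,1)$, and run Algorithm~\ref{alg} with $\lambda=T^{-q}$, $\gamma=1$ and $g_1=0$. There is $c>0$ such that for all large $T$,
\[ \E[\err(\gv_{T+1})-\err_*]\le\exp\Big(-cT\Big(\frac{\log\log T}{\log T}\Big)^{2d}\Big). \]
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:N}, the threshold in Theorem~\ref{thm:main} is $O(T^q\log^{2d}T)=o(T)$. Also $\lambda\le\lambda_0$ for large $T$, so \eqref{eq:main} applies.
\end{proof}

\paragraph{Remark}
To illustrate Theorem~\ref{thm:mis}, take the Mat\'ern setting above, but assume only that $g_*$ is the restriction of a function in $H^{s'}(\R^d)$ with $d/2<s'<s$. Truncating its Fourier transform at frequency $\lambda^{-1/(2s)}$ gives $f\in\Hk$ with $\|f-g_*\|_2^2+\lambda\|f\|^2\lesssim\lambda^{s'/s}$. For the logistic loss $\ex(f)\le\|f-g_*\|_2^2/8$, so we may take $r=s'/s>a$. The vote thus keeps an exponent of order at least $\lambda^a$.

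\section{Conclusion}
We have proved capacity-dependent exponential rates for the classification error of regularized SGD. For smooth kernels, the last iterate, the average and the vote have exponents of three different orders. On regular problems the order attained by the vote is the best possible among $\lambda$-consistent rules, so solving the regularized problem more accurately cannot improve it. Three questions remain. A factor $\log(1/\lambda)$ separates the bounds in Theorem~\ref{thm:regular}(ii). We do not claim that the threshold on $T$ or the dependence on $\kappa$ is optimal. Finally, our converse results concern only the logistic loss.

\begin{thebibliography}{99}\small
\bibitem[Audibert and Tsybakov(2007)]{audibert07} J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 2007.
\bibitem[Bach(2013)]{bach13} F. Bach. Sharp analysis of low-rank kernel matrix approximations. \emph{COLT}, 2013.
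\bibitem[Bahadur(1960)]{bahadur60} R. R. Bahadur. On the asymptotic efficiency of tests and estimates. \emph{Sankhy\=a}, 1960.
\bibitem[Bartlett et~al.(2006)]{bartlett06} P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. \emph{JASA}, 2006.
\bibitem[Cabannes et~al.(2021)]{cabannes21} V. Cabannes, F. Bach, and A. Rudi. Fast rates for structured prediction. \emph{COLT}, 2021.
\bibitem[Cabannes and Vigogna(2023)]{cabannes23} V. Cabannes and S. Vigogna. A case of exponential convergence rates for SVM. \emph{AISTATS}, 2023.
\bibitem[Duffy and Meyn(2010)]{duffy10} K. Duffy and S. Meyn. Most likely paths to error when estimating the mean of a reflected random walk. \emph{Performance Evaluation}, 2010.
\bibitem[Fischer and Steinwart(2020)]{fischer20} S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{JMLR}, 2020.
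\bibitem[Freund and Schapire(1999)]{freund99} Y. Freund and R. Schapire. Large margin classification using the perceptron algorithm. \emph{Machine Learning}, 1999.
\bibitem[Kakade and Tewari(2008)]{kakade08} S. Kakade and A. Tewari. On the generalization ability of online strongly convex programming algorithms. \emph{NIPS}, 2008.
\bibitem[Koltchinskii and Beznosova(2005)]{koltchinskii05} V. Koltchinskii and O. Beznosova. Exponential convergence rates in classification. \emph{COLT}, 2005.
\bibitem[Lacoste-Julien et~al.(2012)]{lacoste12} S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
\bibitem[Nitanda and Suzuki(2019)]{nitanda19} A. Nitanda and T. Suzuki. Stochastic gradient descent with exponential convergence rates of expected classification errors. \emph{AISTATS}, 2019. arXiv:1806.05438.
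\bibitem[Pauwels et~al.(2018)]{pauwels18} E. Pauwels, F. Bach, and J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. \emph{NeurIPS}, 2018.
\bibitem[Pillaud-Vivien et~al.(2018)]{pillaud18} L. Pillaud-Vivien, A. Rudi, and F. Bach. Exponential convergence of testing error for stochastic gradient methods. \emph{COLT}, 2018.
\bibitem[Stein(1970)]{stein70} E. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem[Steinwart et~al.(2006)]{steinwart06} I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Transactions on Information Theory}, 2006.
\bibitem[Vigogna et~al.(2022)]{vigogna22} S. Vigogna, G. Meanti, E. De Vito, and L. Rosasco. Multiclass learning with margin: exponential rates with no bias-variance trade-off. \emph{ICML}, 2022.
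\bibitem[Yashima et~al.(2021)]{yashima21} S. Yashima, A. Nitanda, and T. Suzuki. Exponential convergence rates of classification errors on learning with SGD and random features. \emph{AISTATS}, 2021.
\bibitem[Zhang(2004)]{zhang04} T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. \emph{Annals of Statistics}, 2004.
\bibitem[Zhang(2005)]{zhang05} T. Zhang. Data dependent concentration bounds for sequential prediction algorithms. \emph{COLT}, 2005.
\end{thebibliography}

\appendix
\part*{\Large Appendix}

\section{Proofs of Propositions \ref{prop:mgf}--\ref{prop:sup}}

\begin{proof}[Proof of Proposition \ref{prop:mgf}]
Let $K=2+2F/\kappa$, so that $\theta=\kappa/(4M^2K)$, and let $\nu=2\theta'$. Then $\nu M^2K\le\kappa/2$. Assumptions (A1) and (A3) imply $\kappa\le M$, so $\nu MK\le1/2$.

Fix $x$ at which (A2) and (A3) hold, and let $\E_x$ denote expectation over $Y$ given $X=x$. Put
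\[ W_u=\phi\big(Y(g_*(x)+u)\big)-\phi\big(Yg_*(x)\big),\qquad \psi(u)=\min\{u^2,|u|\}. \]
Then $W_u$ is convex in $u$, $W_0=0$, $|W_u|\le M|u|$, and $\E_xW_u\ge\kappa\psi(u)$. Since $\phi\ge0$, we also have $W_u\ge-F$.

If $|u|\le K$, then $u^2\le K\psi(u)$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
\begin{equation}\label{eq:small}
\E_xe^{-\nu W_u}\le1-\nu\kappa\psi(u)+\nu^2M^2K\psi(u)\le1-\frac{\nu\kappa}{2}\psi(u).
\end{equation}
If $|u|>K$, let $u'=K\sgn(u)$. When $W_{u'}\ge0$, convexity gives $W_u\ge W_{u'}$. When $W_{u'}<0$, we use $W_u\ge-F$. In both cases $W_u\ge W_{u'}-F$, so \eqref{eq:small} at $u'$ gives
\[ \E_xe^{-\nu W_u}\le e^{\nu F-\nu\kappa K/2}=e^{-\nu\kappa}\le1-\frac{\nu\kappa}2, \]
where the last step uses $\nu\kappa\le1$. Thus $\E_xe^{-\nu W_u}\le1-\frac{\nu\kappa}2\min\{u^2,1\}$ for every $u$. Taking $u=g(x)-g_*(x)$ and integrating over $x$,
\begin{equation}\label{eq:mgfW}
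\E e^{-\nu(l(g,Z)-l(g_*,Z))}\le\exp\Big(-\frac{\nu\kappa}2v(g-g_*)\Big).
\end{equation}

Next let $V=l(f,Z)-l(g_*,Z)$. Since $\|f-g_*\|_\infty\le1$, we have $|V|\le M$ and, by \eqref{eq:growth}, $\E V^2\le M^2v(f-g_*)\le M^2\ex(f)/\kappa$. Hence
\begin{equation}\label{eq:mgfV}
\E e^{\nu V}\le1+\nu\ex(f)+\nu^2M^2\ex(f)/\kappa\le e^{2\nu\ex(f)}.
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:mgfW} and \eqref{eq:mgfV} give
\[ \log\E e^{-\theta'(l(g,Z)-l(f,Z))}\le-\frac{\theta'\kappa}2v(g-g_*)+2\theta'\ex(f). \]
The claim follows because $v(g-g_*)\ge\frac12v(g-f)-v(f-g_*)\ge\frac12v(g-f)-\ex(f)/\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:path}]
For the analysis we run one additional step of the algorithm. Put
\[ S=T+1,\qquad \tau_t=\gamma+t,\qquad p_t=(\tau_t/\tau_S)^{1/3}\le1\quad(0\le t\le S), \]
and write $v_t=v(h_t)$ and $D_t=l(g_t,Z_t)-l(f,Z_t)$.

\emph{Step 1: a pathwise inequality.} Since $\eta_t\lambda\le1$, we have $\|g_{t+1}\|\le(1-\eta_t\lambda)\|g_t\|+\eta_tMR$. By induction $\|g_t\|\le2MR/\lambda$, and so $\|G_t\|\le3MR$. Convexity of $\phi$ and the expansion of $\|h_t-\eta_tG_t\|^2$ give
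\[ D_t+\lambda\ip f{h_t}+\lambda\|h_t\|^2\le\ip{G_t}{h_t}\le\frac{\lambda\tau_t}4\big(\|h_t\|^2-\|h_{t+1}\|^2\big)+\frac{9M^2R^2}{\lambda\tau_t}. \]
We multiply by $p_t$ and sum by parts, using
\[ p_t\tau_t-p_{t-1}\tau_{t-1}\le\frac43p_t,\qquad p_0\tau_0\le\gamma,\qquad \sum_{t=1}^S\frac{p_t}{\tau_t}\le3,\qquad p_n\tau_n=\tau_Sp_n^4\ge Sp_n^4. \]
For every $0\le n\le S$ this yields
\begin{equation}\label{eq:regret}
\sum_{t=1}^np_t\Big(D_t+\lambda\ip f{h_t}+\frac{2\lambda}3\|h_t\|^2\Big)+\frac{\lambda S}4p_n^4\|h_{n+1}\|^2\le\Gamma(f).
\end{equation}

\emph{Step 2: a supermartingale.} The iterate $g_t$ depends only on $Z_1,\dots,Z_{t-1}$. Proposition~\ref{prop:mgf} with $\theta'=\theta p_t$ therefore shows that
\[ \exp\Big(\theta\sum_{t=1}^np_t\Big(\frac\kappa4v_t-3\ex(f)-D_t\Big)\Big),\qquad 0\le n\le S, \]
is a non-negative supermartingale starting at one. By Ville's maximal inequality, it stays below $e^{\theta\epsilon S}$ with probability at least $1-e^{-\theta\epsilon S}$. We work on this event, on which
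\[ \sum_{t=1}^np_tD_t\ge\sum_{t=1}^np_t\Big(\frac\kappa4v_t-3\ex(f)\Big)-\epsilon S\qquad(0\le n\le S). \]
Inserting this in \eqref{eq:regret} and using the definition \eqref{eq:bias}, we obtain for all $0\le n\le S$
\begin{equation}\label{eq:master}
\sum_{t=1}^np_t\Big(\frac\kappa8v_t+\frac\lambda3\|h_t\|^2\Big)+\frac{\lambda S}4p_n^4\|h_{n+1}\|^2\le\Gamma(f)+\epsilon S+\Delta(\lambda,f)S\le3\epsilon S.
\end{equation}

\emph{Step 3: conclusion.} Since $\kappa\le1$, \eqref{eq:master} implies
\begin{equation}\label{eq:two}
\sum_{t=1}^Sp_t\big(v_t+\lambda\|h_t\|^2\big)\le\frac{24\epsilon S}\kappa,\qquad p_{t-1}^2\|h_t\|\le\sqrt{\frac{12\epsilon}\lambda}\quad(1\le t\le S).
\end{equation}
Since $\gamma\ge1$, we have $2\gamma+T\ge\tau_S$, and therefore $\alpha_t\le2p_{t-1}^3/S$. It follows that
\[ \alpha_t\le\frac{2p_t}S,\qquad \alpha_t\|h_t\|\le\frac{2p_t}S\sqrt{\frac{12\epsilon}\lambda}. \]
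Together with the first bound in \eqref{eq:two}, these give \eqref{eq:p1} and \eqref{eq:p2}. Finally $p_T^4\ge(2/3)^{4/3}>1/2$, so the second bound in \eqref{eq:two} at $t=S$ gives \eqref{eq:p3}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sup}]
Write $b=\|h\|_\infty$ and $v=v(h)$. Since $\|h\|_2^2\le\max\{1,b^2\}v$, the definition \eqref{eq:N} gives
\begin{equation}\label{eq:self}
b^2\le N(\mu)\big(\max\{1,b^2\}\,v+\mu\|h\|^2\big)\qquad\text{for every }\mu>0.
\end{equation}
Taking $\mu=\lambda$ and dividing by $\max\{1,b^2\}$ proves \eqref{eq:s1}. This also proves \eqref{eq:s2} when $b\le1$.

Now let $b>1$. If $N(\lambda)v\le1/2$, then \eqref{eq:self} gives $b^2\le2N(\lambda)\lambda\|h\|^2$, so $b$ is at most the first term of \eqref{eq:s2}. Otherwise, since $N$ is continuous and tends to zero at infinity, there is $\mu>\lambda$ with $N(\mu)v=1/2$. For this $\mu$, \eqref{eq:self} gives
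\[ b^2\le2\mu N(\mu)\|h\|^2=8\mu N(\mu)^3v^2\|h\|^2\le8\lambda\Nb(\lambda)^3v^2\|h\|^2, \]
so $b$ is at most the second term.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:mis}}
Both theorems follow from the next statement by a choice of the function $f$.

\begin{proposition}\label{prop:general}
Suppose that (A1)--(A3) hold. Take a pair $(\hat g,\cN)$ from \eqref{eq:pairs}, and set $\epsilon=\kappa m^2/(500\cN)$. If some $f\in\Hk$ satisfies $\|f-g_*\|_\infty\le m/2$ and $\Delta(\lambda,f)\le\epsilon$, then \eqref{eq:main} holds for all $T\ge\Gamma(f)/\epsilon$.
\end{proposition}
\begin{proof}
We have $\theta\epsilon=c_0m^2/\cN$, so it suffices to show that $\err(\hat g)=\err_*$ on the event of Proposition~\ref{prop:path}. Since $y_*f\ge m/2$ almost surely, any $g$ with $\|g-f\|_\infty<m/2$ has sign $y_*$ almost surely. Put $\chi=48\epsilon\cN/\kappa=0.096\,m^2$.

\emph{Vote.} By \eqref{eq:s1} and \eqref{eq:p1}, the total weight of the indices $t$ with $\|h_t\|_\infty\ge m/2$ is at most $4\chi/m^2<1/2$. Every other iterate has sign $y_*$ almost surely, and hence so does the vote.

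\emph{Average.} We sum \eqref{eq:s2} with weights $\alpha_t$. Jensen's inequality, $N(\lambda)\le\Nb(\lambda)$, \eqref{eq:p1} and \eqref{eq:p2} give
\[ \|\gb_{T+1}-f\|_\infty\le\sqrt{2\chi}+\chi\sqrt{96\,\epsilon\Nb(\lambda)}=\sqrt{2\chi}\,\big(1+\chi\sqrt\kappa\big)\le1.096\sqrt{0.192}\;m<\frac m2. \]

\emph{Last iterate.} By \eqref{eq:p3}, $\|h_{T+1}\|_\infty^2\le24R^2\epsilon/\lambda=0.048\,\kappa m^2<m^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $f=g_*$ in Proposition~\ref{prop:general}. By \eqref{eq:bias}, the explicit condition in the theorem implies $\Delta(\lambda,g_*)\le\epsilon$. In general $\epsilon\ge\kappa m^2\lambda/(500R^2)$, so it remains to prove that $\Delta(\lambda,g_*)=o(\lambda)$ as $\lambda\to0$.

If this fails, there are $c>0$, $\lambda_j\to0$ and $u_j\in\Hk$ such that
\[ |\ip{g_*}{u_j}|-\frac13\|u_j\|^2-\frac{\kappa}{8\lambda_j}v(u_j)\ge c. \]
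Then $\|u_j\|\le3\|g_*\|$ and $v(u_j)\to0$. The functions $u_j$ are uniformly bounded, so $\|u_j\|_2\to0$. A subsequence converges weakly in $\Hk$ to some $u$. The natural map $\Hk\to L_2(\rho_\X)$ is bounded and linear, so $u=0$ almost surely. Being the representative of smallest norm, $g_*$ is orthogonal to $u$. Thus $\ip{g_*}{u_j}\to0$ along the subsequence, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mis}]
By \eqref{eq:growth}, $v(g_\lambda-g_*)\le\app(\lambda)/\kappa$ and $\lambda\|g_\lambda\|^2\le2\app(\lambda)$. Since $\app$ is non-decreasing, $h=g_\lambda-g_{\lambda/2}$ satisfies $v(h)\le4\app(\lambda)/\kappa$ and $\lambda\|h\|^2\le12\app(\lambda)$. By \eqref{eq:s1},
\[ \min\{\|g_\lambda-g_{\lambda/2}\|_\infty^2,1\}\le16N(\lambda)\app(\lambda)/\kappa=O(\lambda^{r-a}). \]
Hence, for small $\lambda$, the sequence $(g_{2^{-j}\lambda})_{j\ge0}$ is Cauchy in $L_\infty(\rho_\X)$. Its limit is $g_*$, because $v(g_{2^{-j}\lambda}-g_*)\to0$. Summing the geometric series gives $\|g_\lambda-g_*\|_\infty=O(\lambda^{(r-a)/2})$, which is at most $m/2$ for small $\lambda$.

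By \eqref{eq:bias}, $\Delta(\lambda,g_\lambda)\le3\app(\lambda)$. In both cases of the theorem, $\app(\lambda)\cN\to0$. Therefore Proposition~\ref{prop:general} applies with $f=g_\lambda$ for all small $\lambda$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We first check that Algorithm~\ref{alg} is $\lambda$-consistent. Under (A1) alone, strong convexity and $\|G_t\|\le3MR$ give
\[ \E\|g_{t+1}-g_\lambda\|^2\le(1-\eta_t\lambda)\E\|g_t-g_\lambda\|^2+9\eta_t^2M^2R^2. \]
Since $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, it follows that
\begin{equation}\label{eq:L2}
\E\|g_t-g_\lambda\|^2\to0.
\end{equation}
As $\max_t\alpha_t\to0$, also $\sum_t\alpha_t\E\|g_t-g_\lambda\|^2\to0$. This settles the last iterate and the average. At a point $x$ with $g_\lambda(x)\neq0$, it shows that the expected weight of the votes differing from $\sgn g_\lambda(x)$ tends to zero. Markov's inequality and dominated convergence then settle the vote. The argument applies under every $\rho^f$.

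\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: an alternative distribution.} By \eqref{eq:N}, there is $u\in\Hk$ with $\|u\|_\infty=1$ and $\|u\|_2^2+\mu\|u\|^2\le2/N(\mu)$. Replacing $u$ by $-u$ if necessary, we may assume that $A=\{x:y_*(x)u(x)\le-1/2\}$ has positive measure. Let $f=g_*+2(B+1)u$. Then $y_*f\le-1$ almost everywhere on $A$, and
\[ \|f\|_\infty\le3B+2,\qquad \|f\|^2\le2\|g_*\|^2+\frac{16(B+1)^2}{\mu N(\mu)}. \]
For the logistic loss $\rho=\rho^{g_*}$. Since $\sigma'\le1/4$,
\[ \mathrm{KL}(\rho^f\,\|\,\rho)\le\frac18\|f-g_*\|_2^2\le\frac{(B+1)^2}{N(\mu)}. \]

\emph{Step 2: its regularized minimizer.} Under $\rho^f$, the Bayes rule for the logistic risk is $f$, and (A3) holds with $\kappa'=e^{-3B-3}/8$. Comparing the regularized risks of $f_\lambda$ and $f$ and using \eqref{eq:growth}, we get
\[ \kappa'v(f_\lambda-f)+\frac\lambda2\|f_\lambda\|^2\le\frac\lambda2\|f\|^2. \]
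In particular $\|f_\lambda-f\|\le2\|f\|$. Set $C_B=32(B+1)^2(4+1/(2\kappa'))$. By \eqref{eq:s1} and \eqref{eq:lowercond},
\[ \min\{\|f_\lambda-f\|_\infty^2,1\}\le\Big(4+\frac1{2\kappa'}\Big)\lambda N(\lambda)\|f\|^2\le\frac12. \]
Hence $y_*f_\lambda<0$ almost everywhere on $A$.

\emph{Step 3: change of measure.} Draw $X'\sim\rho_\X(\cdot\,|A)$ independently of the sample. Let $P_T$ and $Q_T$ be the probabilities of the event $\{\sgn\hat g_T(X')\ne y_*(X')\}$ when the sample comes from $\rho$ and from $\rho^f$, respectively. By Step 2 and $\lambda$-consistency, $Q_T\to1$. The data-processing inequality gives
\[ T\,\mathrm{KL}(\rho^f\,\|\,\rho)\ge Q_T\log(1/P_T)-\log2. \]
Since $|2\rho(1|X)-1|\ge\tanh(m/2)$ almost surely, \eqref{eq:excess} gives $\E[\err(\hat g_T)-\err_*]\ge\tanh(m/2)\rho_\X(A)P_T$. Therefore $I^+\le\mathrm{KL}(\rho^f\,\|\,\rho)\le(B+1)^2/N(\mu)$.
\end{proof}

\section{Proof of Theorem \ref{thm:regular}}\label{app:regular}
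All lower bounds on $I^-$ follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:N}.

By Proposition~\ref{prop:N}, $\lambda N(\lambda)\to0$. Moreover, there is a constant $C$ such that for each $L\ge1$,
\[ \limsup_{\lambda\to0}\frac{\lambda N(\lambda)}{L\lambda N(L\lambda)}\le CL^{a-1}, \]
where we read $a=0$ for the Gaussian kernel. Thus \eqref{eq:lowercond} holds with $\mu=L\lambda$ for a large fixed $L$ and all small $\lambda$. Theorem~\ref{thm:lower} gives $I^+\lesssim1/N(\lambda)$ for every $\lambda$-consistent rule. This proves (i), and (ii) for $a\ge1/3$.

It remains to bound $I^+$ for the average in the other cases, and for the last iterate. We fix a small $\lambda$ and let $T\to\infty$. The constants $c,C,c_1,C_0,C_1,\sigma_0,\sigma_1$ below are positive and do not depend on $\lambda$ or $T$.

\paragraph{Preliminaries}
Fix one of the boxes, $Q$. By continuity of $g_*$ and (A2), $y_*$ equals a constant $y_0$ almost everywhere on $Q$. Each label has conditional probability at least $\sigma(-B)$. The update is
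\[ g_{t+1}=(1-\eta_t\lambda)g_t+\eta_ts_tY_tk_{X_t},\qquad s_t=\sigma(-Y_tg_t(X_t))\in(0,1). \]
We shall prescribe the samples from a deterministic time $t_0\ge T/2+1$ onward. For large $T$,
\begin{equation}\label{eq:late}
\frac1{\lambda T}\le\eta_t\le\frac4{\lambda T}\le1,\qquad \alpha_t\ge\frac1{T+1}\qquad(t_0\le t\le T+1).
\end{equation}
Let $C_0=4\|g_*\|+1$. By \eqref{eq:L2}, the bound $\|g_\lambda\|\le\|g_*\|$ and Markov's inequality, the event
\[ E_0=\Big\{\|g_{t_0}\|+\sum_{t<t_0}\alpha_t\|g_t\|\le C_0\Big\} \]
has probability at least $1/2$ for large $T$. It depends only on $Z_1,\dots,Z_{t_0-1}$.

\paragraph{The average}
Let $k$ be Gaussian, or Mat\'ern with $a<1/3$. In the latter case $s>3d/2\ge d/2+1$. In both cases the functions in the unit ball of $\Hk$ are uniformly Lipschitz, so $\|k_x-k_{x'}\|\le\Lambda|x-x'|$ for some $\Lambda$.

\emph{Step 1: two nearby points.} Fix distinct $x_0,x_1\in Q$, so that $k(x_0,x_1)<1$. Divide the segment between them into $J$ equal pieces. Across one piece, $k(x_0,\cdot)$ changes by at least $(1-k(x_0,x_1))/J$. Call its endpoints $x_+$ and $x_-$, and put
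\[ w=k_{x_+}-k_{x_-},\qquad z=k_{x_+}+k_{x_-},\qquad \omega=\|w\|. \]
We name the endpoints so that $y_0w(x_0)<0$. Then $c/J\le|w(x_0)|\le\omega\le C/J$. Since $w$ is $\Lambda\omega$-Lipschitz, there are $c_1>0$ and a neighborhood $U$ of $x_0$ in $Q$, both independent of $J$, such that
\begin{equation}\label{eq:wsign}
y_0w\le-c_1\omega\quad\text{on }U.
\end{equation}
For a label $y$, let $x_{(y)}$ denote $x_+$ if $y=1$ and $x_-$ if $y=-1$. We have
\[ \|z\|\le2,\qquad w(x_\pm)=\pm\omega^2/2,\qquad yk_{x_{(y)}}=(w+yz)/2. \]

Take $J=\lceil C_1\lambda^{-1/3}\rceil$, with $C_1$ chosen below, and put
\[ \beta=\lambda/\omega^2,\qquad n=\lceil\beta T\rceil,\qquad t_0=T+1-2n. \]
Then $\omega\asymp\beta\asymp\lambda^{1/3}$. For small $\lambda$ we have $\beta\le1/20$ and $\lambda\le\omega/2$. By \eqref{eq:late}, for large $T$,
\begin{equation}\label{eq:sums}
\sum_{t=t_0}^T\eta_t\le\frac{10\beta}{\lambda}=\frac{10}{\omega^2},\qquad \prod_{t=t_0}^T(1-\eta_t\lambda)\ge1-10\beta\ge\frac12.
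\end{equation}

\emph{Step 2: the prescribed samples.} For $t\ge t_0$ write $g_t=\pi_tg_{t_0}+\xi_tw+\zeta_tz+e_t$. Here $\pi_t=\prod_{i=t_0}^{t-1}(1-\eta_i\lambda)$, the quantities $\xi_{t_0},\zeta_{t_0},e_{t_0}$ are zero, and
\begin{align*}
\xi_{t+1}&=(1-\eta_t\lambda)\xi_t+\eta_ts_t/2,\\
\zeta_{t+1}&=(1-\eta_t\lambda)\zeta_t+\eta_ts_tY_t/2,\\
e_{t+1}&=(1-\eta_t\lambda)e_t+\eta_ts_tY_t\big(k_{X_t}-k_{x_{(Y_t)}}\big).
\end{align*}
Let $E$ be the event that $E_0$ holds and that, for all $t_0\le t\le T$,
\[ Y_t=-\sgn(\zeta_t),\qquad |X_t-x_{(Y_t)}|\le\lambda/\Lambda. \]
The value $\zeta_t$ is determined by the past. Given the past, the requirement at time $t$ therefore has probability at least $c\lambda^d$. Hence $\Prob[E]\ge\frac12(c\lambda^d)^{2n}$.

\emph{Step 3: the trajectory on $E$.} Each new term in $\zeta_{t+1}$ has the sign opposite to $\sgn(\zeta_t)$, so $|\zeta_t|\le\eta_{t_0}/2\le1/2$ by induction. Also $\|e_{t+1}\|\le(1-\eta_t\lambda)\|e_t\|+\eta_t\lambda$, so $\|e_t\|\le1$. By \eqref{eq:sums}, $0\le\xi_t\le5/\omega^2$. Moreover $|w(X_t)|\le\omega^2/2+\omega\lambda\le\omega^2$. Together these give
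\[ |g_t(X_t)|\le C_0+7,\qquad\text{and thus}\qquad s_t\ge\sigma_0:=\sigma(-C_0-7). \]
By \eqref{eq:late} and \eqref{eq:sums}, every $t$ with $t_0+n\le t\le T+1$ satisfies
\[ \xi_t\ge\frac12\cdot\frac{n\sigma_0}{2\lambda T}\ge\frac{\sigma_0}{4\omega^2}. \]
These $n+1$ indices have total weight at least $(n+1)/(T+1)\ge\beta$. Consequently $\overline\xi=\sum_{t\ge t_0}\alpha_t\xi_t$ satisfies
\[ \overline\xi\ge\frac{\sigma_0\lambda}{4\omega^4},\qquad \|\gb_{T+1}-\overline\xi w\|\le C_0+2. \]
By \eqref{eq:wsign}, on $U$ we have
\[ y_0\gb_{T+1}\le C_0+2-\frac{c_1\sigma_0\lambda}{4\omega^3}. \]
Since $\lambda/\omega^3\ge(C_1/C)^3$, and $C,C_0,c_1,\sigma_0$ do not depend on $C_1$, the right-hand side is negative for a large fixed $C_1$. By \eqref{eq:excess},
\[ \E[\err(\gb_{T+1})-\err_*]\ge\tfrac12\tanh(m/2)\,\rho_\X(U)\,(c\lambda^d)^{2n}. \]
Therefore $I^+\le2\beta\log(1/(c\lambda^d))\lesssim\lambda^{1/3}\log(1/\lambda)$, which completes (ii).

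\paragraph{The last iterate}
Choose a ball $U\subset Q$ such that $k\ge1/2$ on $U\times U$. Put
\[ \xi_*=2(C_0+1),\qquad \sigma_1=\sigma(-C_0-\xi_*-1),\qquad n=\lceil2\xi_*\lambda T/\sigma_1\rceil,\qquad t_0=T+1-n. \]
Let $E$ be the event that $E_0$ holds and that $X_t\in U$ and $Y_t=-y_0$ for all $t_0\le t\le T$. Then $\Prob[E]\ge\frac12c^n$. On $E$ we can write $g_t=\pi_tg_{t_0}-y_0\xi_t\bar k_t$, where $\bar k_t$ is a convex combination of functions $k_x$ with $x\in U$, $\xi_{t_0}=0$, and now $\xi_{t+1}=(1-\eta_t\lambda)\xi_t+\eta_ts_t$.

Take $\lambda\le\sigma_1/(8(\xi_*+1))$, so that $t_0\ge T/2+1$ for large $T$. If $\xi_t\le\xi_*+1$, then $s_t\ge\sigma_1$, and so $\xi_{t+1}\ge\xi_t+\sigma_1/(2\lambda T)$. If $\xi_t>\xi_*+1$, then $\xi_{t+1}\ge\xi_*$ for large $T$. Thus $\xi_t$ reaches $\xi_*$ within $n$ steps and stays at or above it. On $U$ we get $y_0g_{T+1}\le C_0-\xi_*/2<0$. By \eqref{eq:excess}, $I^+\le(2\xi_*\lambda/\sigma_1)\log(1/c)\lesssim\lambda$. This proves (iii). \qed

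\section{Verification of the Examples}\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:N}]
The norm $\|\cdot\|_2$ is equivalent to the Lebesgue $L_2$ norm on $\X$. For continuous functions, $\|\cdot\|_\infty$ is the maximum over $\X$. The constant $C$ may change from line to line.

\emph{Mat\'ern kernel.} Here $\Hk=H^s(\X)$ with an equivalent norm. The extension operator of \citet[Chapter VI]{stein70} for Lipschitz domains is bounded on the Sobolev spaces of all non-negative integer orders, and hence on $H^s$ by interpolation. Let $\tilde h$ be the Fourier transform of the extension of $h$. By the Cauchy--Schwarz inequality,
\[ \|h\|_\infty^2\le C\int_{\R^d}\frac{d\xi}{1+\lambda|\xi|^{2s}}\int_{\R^d}(1+\lambda|\xi|^{2s})|\tilde h(\xi)|^2d\xi\le C\lambda^{-a}\big(\|h\|_2^2+\lambda\|h\|^2\big). \]
Conversely, a fixed smooth bump of height one, rescaled to width $\lambda^{1/(2s)}$ inside a box, satisfies $\|h\|_2^2+\lambda\|h\|^2\le C\lambda^a$.

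\emph{Gaussian kernel.} After rescaling $\X$, we may take $k(x,x')=e^{-|x-x'|^2/2}$. The functions $e^{-|x|^2/2}x^j/\sqrt{j!}$, indexed by multi-indices $j$, form an orthonormal basis of $\Hk$ \citep{steinwart06}.

We use the following consequence of the tensor Legendre expansion. On a box $Q$, every polynomial $p$ of degree at most $n$ in each variable satisfies
\begin{equation}\label{eq:legendre}
\max_Qp^2\le\frac{(n+1)^{2d}}{\mathrm{vol}(Q)}\int_Qp^2.
\end{equation}
For a corner $x_0$ of $Q$, equality is attained by a polynomial $p_n$ with $p_n(x_0)=1=\max_Q|p_n|$. On $[-1,1]^d$ with $x_0=(1,\dots,1)$, it is the product over the coordinates of $(n+1)^{-2}\sum_{i\le n}(2i+1)P_i$, where $P_i$ is the $i$-th Legendre polynomial. The absolute values of the monomial coefficients of $p_n$ sum to at most $C^n$.

For the upper bound, truncate the basis expansion of $h$ at total degree $n\ge1$. This gives $h=e^{-|x|^2/2}p+h'$, where by the Cauchy--Schwarz inequality
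\[ h'(x)^2\le\|h\|^2e^{-|x|^2}\sum_{i>n}\frac{|x|^{2i}}{i!}\le\frac{C^n}{n!}\|h\|^2\qquad(x\in\X). \]
The Gaussian factor is bounded above and below on $\X$. Applying \eqref{eq:legendre} on each box, we get
\[ \|h\|_\infty^2\le Cn^{2d}\Big(\|h\|_2^2+\frac{C^n}{n!}\|h\|^2\Big). \]
For $n=\lceil2\ell(\lambda)\rceil$ and small $\lambda$, we have $C^n/n!\le\lambda$. Hence $N(\lambda)\lesssim\ell(\lambda)^{2d}$.

For the lower bound, fix a box $Q$ with a corner $x_0$, let $D$ be the diameter of $\X$, and put
\[ h(x)=e^{-|x|^2/2}\,p_n(x)\,\big(1-|x-x_0|^2/D^2\big)^{Ln}. \]
The other boxes are at positive distance from $x_0$, and $|p_n|\le C^n$ on $\X$. For a large fixed integer $L$, we therefore have $|h|\le2^{-n}$ on $\X\setminus Q$. Thus $\|h\|_\infty\ge e^{-|x_0|^2/2}$ and $\|h\|_2^2\le Cn^{-2d}$. The polynomial factor of $h$ has total degree at most $(d+2L)n$, and the absolute values of its coefficients sum to at most $C^n$. It follows that
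\[ \|h\|^2\le C^{2n}\big((d+2L)n\big)!\le n^{Cn}\qquad(n\ge2). \]
For $n=\lfloor c\,\ell(\lambda)\rfloor$ with a small constant $c$, and for small $\lambda$, we obtain $\lambda\|h\|^2\le\sqrt\lambda\le n^{-2d}$. Hence $N(\lambda)\gtrsim\ell(\lambda)^{2d}$.
\end{proof}

\paragraph{Differentiable losses}
Let $\phi$ be differentiable, and write $\Phi_p(u)=p\phi(u)+(1-p)\phi(-u)$. As in \citet{nitanda19}, suppose that the link function $h_*(p)=\arg\min_u\Phi_p(u)$ is well defined, continuous and strictly increasing on $(0,1)$, and has the sign of $p-1/2$. Suppose also that $h_*$ is locally Lipschitz, that $|\rho(1|X)-1/2|\ge\delta$, and that $\rho(1|X)\in\mathcal I=[\delta',1-\delta']$. Then $g_*=h_*(\rho(1|\cdot))$ satisfies (A2) by compactness.

To check (A3), let $\mathcal I'=[\delta'/2,1-\delta'/2]$, and choose $u_0\in(0,1]$ with $h_*(\mathcal I)+[-u_0,u_0]\subset h_*(\mathcal I')$. For $q\in\mathcal I'$ and $\zeta=h_*(q)$, we have $\Phi_q'(\zeta)=0$, and so
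\[ \Phi_p'(\zeta)=(p-q)\big(\phi'(\zeta)+\phi'(-\zeta)\big). \]
The second factor does not vanish, since otherwise $\zeta$ would minimize every $\Phi_p$. It is continuous, so its absolute value is bounded below on $h_*(\mathcal I')$. Since $h_*$ is Lipschitz on $\mathcal I'$, there is $c>0$ such that $|\Phi_p'(h_*(p)+u)|\ge c|u|$ for $p\in\mathcal I$ and $|u|\le u_0$. Integrating, and using convexity for $u_0\le|u|\le1$, gives (A3) with $\kappa=\min\{1,cu_0/2\}$.

\end{document}
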